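\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hierarchical Estimation of Principal Eigenspaces\\
Needs Long Messages or Superpolynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed principal components analysis (PCA) often proceeds by merging short
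summaries along a tree. We show that no such method, applying one rule per level,
can be efficient in both communication and samples. For i.i.d.\ Gaussian data in
dimension $d$ with relative eigengap $1/\kappa$, and any integer $p\ge2$,
estimating the leading eigenvector from $\mathrm{poly}(d)\,\kappa^p$ samples
requires summaries of $d^{p/(p-1)-o(1)}$ bits. Thus the full-sample rate requires
summaries essentially as large as the covariance matrix. Summaries of near-linear
size, which suffice for streaming PCA, require superpolynomially many samples, and
we show that quasi-polynomially many are enough. The proof reduces an arbitrary
merging scheme to a bounded number of rounds of low-degree polynomial queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

When data are spread over many machines, principal eigenspaces are commonly
estimated by combining local summaries. Fan et al.~\cite{fan} average the spectral
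projectors computed by the nodes. Tarzanagh, Faradonbeh and
Michailidis~\cite{odpca} add a second level. Their algorithm \textsc{Odpca}
compresses each average back to $K$ vectors and averages again, and its stochastic
error remains of the full-sample order. It is natural to repeat this step until no
machine handles more than a few vectors. Hierarchical singular value
decompositions~\cite{iwen}, Frequent Directions~\cite{fd}, and mergeable summaries
in general~\cite{agarwal} are used in this way.

The guarantee in~\cite{odpca} assumes that a single node already locates the
eigenspace to constant accuracy. A sequential algorithm needs no such assumption.
Oja's iteration reads one sample at a time, stores $O(d)$ numbers, and succeeds
with $d\kappa^2$ samples up to logarithmic factors~\cite{jain}. We ask whether
some rule for repeated aggregation can do the same, or can at least succeed with
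polynomially many samples.

The answer is negative. For every fixed integer $R\ge1$, summaries of
$d^{1+1/R-\epsilon}$ bits cannot produce a vector with non-negligible correlation
with the leading eigenvector from $\kappa^{R+2-\epsilon}$ samples, once $\kappa$
is a large enough power of $d$. The merging rules may be nonlinear, randomized,
computationally unbounded, and different at every level. The case $R=1$ is tight in
the size of the summary, since adding sample covariance matrices attains the
full-sample rate.

The closest earlier result is that of Price and Xun~\cite{price}. They prove that
mergeable summaries for \emph{worst-case} data need
$\Omega(d^2(\lambda_2/\lambda_1)^2)$ bits, using a specially constructed set of
about $d$ points. No bound on size alone holds for i.i.d.\ data, as
Proposition~\ref{prop:upper} shows, so the question here is one of sample
complexity. Feldman et al.~\cite{mud} proved that streaming and merging are equally
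powerful for total symmetric functions, and separated them for worst-case promise
problems. These lower bounds, like the single-hop bounds of distributed
estimation~\cite{barnes}, count the information that crosses one cut. That cannot
give a superpolynomial bound here, because a center that receives one random entry
of $X_iX_i^\top$ from each sample succeeds with $\mathrm{poly}(d)\kappa^2$ samples.
Relay trees have been studied for binary testing~\cite{tay}, and round lower bounds
for singular vectors are known for \emph{linear} measurements~\cite{kacham}.

Our main tool is a simulation theorem: at weak signal, a merging scheme is no
stronger than a few rounds of low-degree polynomial queries to the parameter. It is
similar in spirit to the reduction of turnstile algorithms to linear
sketches~\cite{lnw}, although the proof is unrelated. Several ingredients are
adapted from elsewhere. Lemma~\ref{lem:width} resembles Talagrand's growth
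condition~\cite{talagrand}. The interpolation step in Lemma~\ref{lem:linear} is a
variant of Pisier's $K$-convexity estimate~\cite{pisier}. Lemma~\ref{lem:chain}
uses the message counting of Babai et al.~\cite{bgkl} and the replication idea of
Viola and Wigderson~\cite{viola}. The hard covariance matrix is a Feynman--Kitaev
construction~\cite{kitaev}.

Section~\ref{sec:2} fixes the statistical model. Section~\ref{sec:3} defines the
class of algorithms and gives one with quasi-polynomial sample size.
Section~\ref{sec:4} proves the lower bound.

\section{Problem Formulation}\label{sec:2}

We observe $N$ independent samples from $\mathcal N(0,\Sigma)$ in $\R^d$. Write
$\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$ and $v_1$ for its
leading unit eigenvector. The parameter class is
\[
\cS(d,\kappa)=\Big\{\Sigma:\ \tfrac12I\preceq\Sigma\preceq I,\quad
\frac{\lambda_1}{\lambda_1-\lambda_2}\le\kappa\Big\}.
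\]
Let $\cO_{d\times K}$ be the set of $d\times K$ matrices with orthonormal columns,
and let $\Delta(U,V)=\|UU^\top-VV^\top\|_F$. Full-sample PCA has
$\E\Delta(\hat v,v_1)\lesssim\kappa\sqrt{d/N}$ on this class~\cite{fan}. For unit
vectors, $\Delta^2(\hat v,v_1)=2-2\langle\hat v,v_1\rangle^2$, and we call
$\E\langle\hat v,v_1\rangle^2$ the \emph{overlap}. We work with $K=1$ and treat
larger $K$ after Theorem~\ref{thm:main}.

Functions on a finite probability space are considered only on the support of the
measure. The signed measure with density $f$ relative to $\nu$ is written $f\nu$,
and $\|\cdot\|_1$ denotes the $\ell_1$ norm of a signed measure. Asymptotic
notation refers to $d\to\infty$ with all exponents fixed, uniformly over
algorithms.

\section{Algorithm}\label{sec:3}

Consider a complete binary tree of depth $L$ with $n$ samples at each leaf, so that
$N=n2^L$. Messages belong to an alphabet $\cY$ of size at most $2^B$, where
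$B\ge1$. A \emph{scheme} is any choice of the maps in Algorithm~\ref{algo}. The
maps may depend on $d,\kappa,n,L$, on fresh private randomness at each node, and on
a random seed shared by all nodes.

\begin{algorithm}[ht]
\caption{A general hierarchical scheme for PCA.}\label{algo}
Each leaf applies $\Phi_0:(\R^d)^n\to\cY$ to its samples\;
\For{$\ell\leftarrow1$ \KwTo $L$}{
Each node at level $\ell$ applies $\Phi_\ell:\cY\times\cY\to\cY$ to the messages
of its children\;}
Return $\hat v=\Psi(Y)$, where $Y$ is the message of the root and
$\|\hat v\|_2\le1$\;
\end{algorithm}

The one structural requirement is that nodes at the same level use the same rule.
Given the seed, the messages at each level are therefore i.i.d. The model contains
every mergeable summary whose merge operation sees only the two summaries, the two
sample sizes, and random bits. A fan-in of $m=2^j$ is implemented by concatenation,
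with $mB$ in place of $B$. In particular, the model contains finite-precision
versions of \textsc{Odpca} with such fan-ins, any number of levels, and any number
of extra eigenvectors.

Adding sample covariance matrices takes $O(d^2\log(dN))$ bits. Near-linear messages
also suffice if the sample is very large.

\begin{prop}\label{prop:upper}
Let $\Lambda=\log(d\kappa)$. There is a scheme with $n=1$, $B=O(d\Lambda^2)$ and
$N=\exp(O(\Lambda^3))$ whose overlap is $1-O(1/d)$ for every
$\Sigma\in\cS(d,\kappa)$.
\end{prop}

\begin{proof}
Take a layered circuit of fan-in two with at most $W$ gates per layer, whose input
gates are the products $x_ix_j$ of the coordinates of a sample. Evaluate it as a
formula, with independent data for every use of a gate. A scheme can do this with
$O(\log W)$ levels per layer. The invariant is that a message is blank with
probability at most $1/2$, and otherwise holds a uniformly random gate of the
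current layer together with an evaluation of it. To advance, a node draws a uniform
gate of the next layer, and evaluates it if its children hold the two required
inputs. Otherwise it sends a blank. The success probability is the same for all
gates and is at least $1/(4W^2)$. Forwarding the leftmost non-blank message for
$\lceil\log_2(4W^2)\rceil$ levels restores the invariant. After the last layer,
$O(\log d)$ further levels reduce the probability of a blank to $1/d$.

We use the following circuit, of width $O(d^3)$ and depth $O(\Lambda^2)$. Each of
its first $c\Lambda^2$ layers averages two evaluations of the same entry, which
produces estimates of the $\Sigma_{ij}$. It then applies $M\mapsto M^2/\|M\|_F^2$ a
total of $\lceil\log_2(3\kappa\ln d)\rceil$ times, and returns the longest column,
normalized. With exact inputs the final matrix is within $O(d^{-2})$ of
$v_1v_1^\top$ in Frobenius norm. All exact iterates have entries bounded by one and
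$\|M\|_F^2\ge1/d$, so each iteration multiplies small entrywise errors by at most
$d^{O(1)}$. The formula uses $\exp(O(\Lambda^2))$ estimates, where the implied
constant does not depend on $c$. For large $c$, Chebyshev's inequality and a union
bound show that arithmetic with $O(\Lambda^2)$ bits leaves a final entrywise error
$O(d^{-3})$ with probability $1-O(1/d)$. The longest column of $v_1v_1^\top$ has
norm at least $d^{-1/2}$, and the claim follows.
\end{proof}

\section{Theoretical Analysis}\label{sec:4}

Our main result shows that the sample size in Proposition~\ref{prop:upper} cannot
be made polynomial.

\begin{thm}\label{thm:main}
Fix an integer $R\ge1$, and numbers $\epsilon\in(0,1/R)$ and $\alpha>0$. There is a
constant $C_0$ such that the following holds for each fixed $C\ge C_0$, with
$\kappa=d^C$ and $d$ sufficiently large. For every scheme with
\[
n\le d^\alpha,\qquad B\le d^{1+1/R-\epsilon},\qquad N\le\kappa^{R+2-\epsilon},
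\]
there is a $\Sigma\in\cS(d,\kappa)$ for which
$\E\langle\hat v,v_1\rangle^2\le d^{-\epsilon/4}$.
\end{thm}

Take $R=p-1$ and $n\le d^{O(1)}$. If $d^{O(1)}\kappa^p$ samples give constant
overlap, then for every $\epsilon>0$ we must have $B>d^{p/(p-1)-\epsilon}$ when
$\kappa$ is a large enough power of $d$. This has two consequences.
\begin{enumerate}
\item[(i)] An error bound $\E\Delta(\hat v,v_1)\le d^{O(1)}\kappa/\sqrt N$ is
impossible with $d^{2-\epsilon}$ bits.
\item[(ii)] With $d\cdot\mathrm{polylog}(d\kappa N)$ bits, no polynomial in $d$
and $\kappa$ bounds the sample complexity.
\end{enumerate}
Both extend to eigenspaces of dimension $K=d^{o(1)}$. Let the leaves append $K-1$
independent $\mathcal N(0,2)$ coordinates to each sample, which only doubles the
condition number. Apply the theorem to the first $d$ coordinates of a random column
of the estimate $\widehat V_K$. This gives
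$\E\|\widehat V_K^\top(v_1,0)\|_2^2\le Kd^{-\epsilon/4}$, and hence
$\E\Delta^2(\widehat V_K,V_K)\ge2-o(1)$ for the true eigenspace $V_K$.

The proof has three steps. We show that a tree amplifies only about $B$ directions
of a small perturbation of the message law. We deduce that a few rounds of
polynomial queries simulate the tree. Finally, we show that such queries cannot
find an eigenvector.

\subsection{A tree amplifies few directions}

For a nonempty $\cZ\subseteq\{0,1\}^s$, define the seminorm
$\|x\|_\cZ=\max_{z,z'\in\cZ}\langle z-z',x\rangle$ on $\R^s$. For a random vector
$X$ and $\beta\ge0$, put
\[
w_\beta(X)=\min\big\{\E\|X\|_\cZ:\ |\cZ|\ge2^{s-\beta}\big\},
\]
which is nonincreasing in $\beta$. Independent vectors that take few values cannot
cancel in this quantity.

\begin{lem}\label{lem:width}
If $X_1,\dots,X_m$ are i.i.d., have mean zero, and take at most $2^B$ values, then
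\[
m\,w_{\beta+m(B+2)}(X_1)\le2\,w_\beta(X_1+\dots+X_m).
\]
\end{lem}

\begin{proof}
Multiplying the summands by independent random signs at most doubles the
expectation of any seminorm of their sum. By induction, it therefore suffices to
prove
\begin{equation}\label{eq:super}
w_\beta(X+X')\ge w_{\beta+1}(X)+w_{\beta+B+2}(X')
\end{equation}
for independent symmetric vectors $X,X'$, where $X$ takes at most $2^{B+1}$ values.

Let $\cZ$ attain the left side, and write $H_\cZ(x)=\max_{z\in\cZ}\langle
z,x\rangle$. For each value $x$ of $X$, let $\tau_x$ be the largest number for
which $\cZ_x=\{z\in\cZ:\langle z,x\rangle\ge\tau_x\}$ has at least $2^{-B-2}|\cZ|$
elements. Fewer than $2^{-B-2}|\cZ|$ elements satisfy the strict inequality.
Deleting these elements for all $x$ leaves a set $\cZ'$ with $|\cZ'|\ge|\cZ|/2$,
and
\[
H_\cZ(x+x')\ge\tau_x+H_{\cZ_x}(x')\ge H_{\cZ'}(x)+H_{\cZ_x}(x').
\]
Take expectations, first over $X'$ and then over $X$. A symmetric vector $V$
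satisfies $\E\|V\|_\cZ=2\E H_\cZ(V)$ for every $\cZ$, so \eqref{eq:super} follows.
\end{proof}

Now fix the seed and $h\ge1$ consecutive levels of a scheme. Feed them $P=2^h$
independent messages $Y_1,\dots,Y_P$ with an arbitrary law $\nu$. Call the output
$Y'$ and its law $\nu'$. The linear response to a perturbation $(1+\phi)\nu$ is
\[
(T\phi)(y)=\E\Big[\sum_{i=1}^P\phi(Y_i)\,\Big|\,Y'=y\Big].
\]
This operator can amplify by a power of $P$. Apart from a part of low rank, it
amplifies far less.

\begin{lem}\label{lem:linear}
Let $\cE$ be a linear space of $\nu$-centered functions of dimension at most $D$,
and let $\zeta\in(0,1)$. Put
\[
J=\lceil\sqrt h\,\rceil,\quad s=J2^J(B+2)+1,\quad
u=\lceil\log_2(2Ps/\zeta)\rceil,\quad \Gamma=4sD^2(9u^2)^J.
\]
There are linear functionals $c_l$ on $\cE$ and $\nu'$-centered functions $\chi_l$,
for $l<s$, with $|c_l(\phi)|\le\sqrt D\|\phi\|_\infty$ and
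$\|\chi_l\|_\infty\le P$, and there is a set $\cY'$ with
$\nu'(\cY')\ge1-2D\zeta$, such that for all $\phi\in\cE$ and $y\in\cY'$,
\begin{align}
\Big|T\phi(y)-\sum_{l<s}c_l(\phi)\chi_l(y)\Big|&\le\Gamma\|\phi\|_\infty,
\label{eq:lin}\\
\E\Big[\Big(\sum_i\phi(Y_i)\Big)^2\,\Big|\,Y'=y\Big]
&\le\Gamma P\|\phi\|_\infty^2.\label{eq:sq}
\end{align}
\end{lem}

\begin{proof}
Call $f$ \emph{admissible} if $\E_{\nu'}|f|\le1$ and $\|f\|_\infty\le1/\zeta$. We
first show that for any admissible $f_1,\dots,f_s$ there is a nonzero
$e\in\{0,\pm1\}^s$ such that
\begin{equation}\label{eq:dual}
\Big|\E_{\nu'}\Big[T\phi\cdot\sum_le_lf_l\Big]\Big|\le3s(9u^2)^J\|\phi\|_\infty
\qquad\text{for all $\nu$-centered }\phi.
\end{equation}

Cut the $h$ levels into at most $J$ groups of at most $J$ levels each. Consider a
group with i.i.d.\ inputs $Z_1,\dots,Z_m$ and output $Z'$, where $m\le2^J$. For a
centered $\R^s$-valued function $F$ of $Z'$, define its pullback
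\[
F^-(y)=\sum_{i=1}^m\E[F(Z')\mid Z_i=y].
\]
Start at the top with $F=(f_l-\E_{\nu'}f_l)_{l\le s}$, for which $w_0(F)\le2s$, and
pull back through all the groups. Every function obtained is centered and has
coordinates bounded by $2P/\zeta$. Subtrees at the same level are identical, so by
the Markov property the last function $F^*$ satisfies
$\E_\nu[F^*_l\phi]=\E_{\nu'}[f_l\,T\phi]$ for centered $\phi$.

For one group, let $\bar F$ be $\E[F(Z')\mid Z_1,\dots,Z_m]$ averaged over all
permutations of its arguments. Let $\bar F=\sum_{j\ge1}\bar F_j$ be its Hoeffding
decomposition by degree, so that $\bar F_1=m^{-1}\sum_iF^-(Z_i)$. For
$\rho\in[0,1]$, the function $\sum_j\rho^j\bar F_j$ is the average of $\bar F$ when
each argument is resampled with probability $1-\rho$. By Jensen's inequality, its
expected $\|\cdot\|_\cZ$ is at most $\E\|F\|_\cZ$. For $\rho\le1/2$, orthogonality
and $\|\cdot\|_\cZ\le\sqrt s\|\cdot\|_2$ bound the contribution of the degrees
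$j>u$ by $2^{-u}\cdot2Ps/\zeta\le1$. Hence
\[
\max_{0\le\rho\le1/2}\E\Big\|\sum_{j\le u}\rho^j\bar F_j\Big\|_\cZ
\le\E\|F\|_\cZ+1.
\]
Markov's polynomial inequality states that $|Q'(0)|\le4u^2\max_{[0,1/2]}|Q|$ for $Q$
of degree at most $u$. By the Hahn--Banach theorem it also holds for polynomials
with values in a seminormed space. Thus
$\E\|\bar F_1\|_\cZ\le4u^2(\E\|F\|_\cZ+1)$ for every $\cZ$, and
Lemma~\ref{lem:width} gives
\[
w_{\beta+m(B+2)}(F^-)+1\le2w_\beta(\bar F_1)+1\le9u^2\big(w_\beta(F)+1\big).
\]
Iterating, we get $w_{s-1}(F^*)\le3s(9u^2)^J$. A set attaining $w_{s-1}$ contains
two distinct points $z,z'$, and $e=z-z'$ satisfies \eqref{eq:dual}.

Next, define the norm
$\|\psi\|_*=\max\{\E_{\nu'}[f\psi]:f\text{ admissible}\}$, whose dual unit ball is
the set of admissible functions. The event $\{|\psi|>\|\psi\|_*\}$ has probability
less than $\zeta$. Otherwise its normalized indicator times $\mathrm{sign}(\psi)$
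would be admissible and would exceed the maximum. By John's theorem, there are
Euclidean norms on $\cE$ and on $T\cE$ with
\[
\|\phi\|_\infty\le|\phi|\le\sqrt D\|\phi\|_\infty,\qquad
|\psi|\le\|\psi\|_*\le\sqrt D|\psi|.
\]
Take a singular value decomposition $T\phi^{(l)}=\sigma_l\psi^{(l)}$ in these
norms, with $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Suppose
$\sigma_s>0$. For $l\le s$, the Hahn--Banach theorem represents the functional
$\langle\psi^{(l)},\cdot\rangle$ on $T\cE$ by an admissible $f_l$. Apply
\eqref{eq:dual} with $\phi=\phi^{(l)}$, for an $l$ with $e_l\ne0$. This yields
$\sigma_s\le\sigma_l\le3s(9u^2)^J$.

Let $c_l(\phi)=\langle\phi^{(l)},\phi\rangle$ and $\chi_l=T\phi^{(l)}$, and note
that $\sum_lc_l(\phi)^2\le D\|\phi\|_\infty^2$. Outside a set of mass $D\zeta$, all
$|\psi^{(l)}|$ are at most $\sqrt D$. There the left side of \eqref{eq:lin} is at
most $\sigma_sD^{3/2}\|\phi\|_\infty\le\Gamma\|\phi\|_\infty$.

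Finally, Hoeffding's lemma shows that $V_l=\sum_i\phi^{(l)}(Y_i)$ satisfies
$\E\exp(V_l^2/4P)\le\sqrt2$. By the inequalities of Jensen and Markov, outside a
further set of mass $D\zeta$ we have $\E[V_l^2\mid Y']\le4P\ln(2/\zeta)$ for all
$l$. Since $(\sum_i\phi(Y_i))^2\le D\|\phi\|_\infty^2\sum_lV_l^2$, this proves
\eqref{eq:sq}.
\end{proof}

\subsection{Simulation by polynomial queries}

For a symmetric matrix $G$ with $0\preceq G\preceq4I$, let
$\Sigma_G=(I+\theta G)^{-1}$. A \emph{query} is a polynomial in the entries of $G$.
It is answered by any number within $\zeta$ of its value.

\begin{thm}\label{thm:sim}
Fix an integer $R\ge1$, and numbers $\eta\in(0,1)$ and $\alpha>0$. Let
$k=\lceil2(R+4)/\eta\rceil$. Let $c$ be a sufficiently large constant,
$\theta=d^{-c}$, $\zeta=\theta^{R+6}$, and let $d$ be sufficiently large. Consider
a scheme with a fixed seed and
\[
n\le d^\alpha,\qquad B\le d^2,\qquad 2^L\le\theta^{-(R+2)(1-\eta)}.
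\]
There is a deterministic procedure that makes $R$ adaptive rounds of $Bd^{o(1)}$
queries of degree at most $k$, and returns a law on $\cY$. For every $G$ and all
valid answers, this law is within $\theta^{\eta/2}$ in $\|\cdot\|_1$ of the law of
the root message under $\Sigma_G$. Each query has absolute value at most one on all
$G$ that are consistent with the earlier rounds.
\end{thm}

\begin{proof}
Let $h=\lfloor(1-\eta)\log_2(1/\theta)\rfloor$ and $P=2^h$. By adding levels that
forward the left message, we may assume $L\ge Rh$. We use Lemma~\ref{lem:linear}
with $D=k(d^2+1)^k$. Since $h$ and $u$ are $O(\log d)$, we have $s=Bd^{o(1)}$ and,
for large $d$, $\Gamma\le d^{4k+3}$. The last exponent does not depend on $c$. We
can therefore take $c$ so large that $\Gamma\le1/\theta$ and
\begin{equation}\label{eq:delta}
\delta_r:=(24\Gamma)^r\cdot80nd\,\theta P\le\tfrac12\theta^{3\eta/4}
\qquad(0\le r\le R).
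\end{equation}
In particular, $(2\delta_r)^{k+1}\le\theta^{R+4}$.

A \emph{$(\delta,\tau)$-expansion} of a family of laws $(\mu_G)_{G\in\cC}$ consists
of a law $\nu$ and functions $\phi_1(G,y),\dots,\phi_k(G,y)$. Each $\phi_j$ must be
a polynomial of degree at most $j$ in $G$, and be $\nu$-centered in $y$ for every
$G$. For $G\in\cC$ we require
\[
\|\phi_j(G,\cdot)\|_\infty\le\frac{\delta^j}P,\qquad
\Big\|\mu_G-\Big(1+\sum_j\phi_j(G,\cdot)\Big)\nu\Big\|_1\le\tau.
\]
If all conditions but the centering hold, then $|\sum_j\E_\nu\phi_j|\le\tau$, so
subtracting the means gives a $(2\delta,2\tau)$-expansion.

Let $\cC_r$ be the set of matrices consistent with the first $r$ rounds. From the
answers alone, we construct a $(\delta_r,\tau_r)$-expansion on $\cC_r$ of the
message law at level $rh$, with $\tau_r=O(P^r\theta^{R+4})$.

\emph{The leaves.} The likelihood ratio of the $n$ samples with respect to
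$\mathcal N(0,I)^{\otimes n}$ is the value at $z=\theta$ of
\[
\det(I+zG)^{n/2}\exp\Big(-\frac z2\sum_ix_i^\top Gx_i\Big)
=1+\sum_{j\ge1}z^j\ell_j(G,x).
\]
Here $\ell_j$ is a homogeneous polynomial of degree $j$ in $G$. The event
$\Omega=\{\sum_i\|x_i\|_2^2\le2nd\}$ has probability at least $1-e^{-d/8}$ under
every $\Sigma_G$. On $\Omega$, the left side is analytic and bounded by $2$ for
$|z|\le1/(20nd)$, so $|\ell_j|\le2(20nd)^j$. Let $Y$ be the message of a leaf whose
data are standard Gaussian conditioned on $\Omega$, and let $\nu$ be its law. After
centering, the functions $\theta^j\E[\ell_j\mid Y]$ form a
$(\delta_0,O(\theta^{R+4}))$-expansion.

\emph{One round.} Suppose that we have a $(\delta,\tau)=(\delta_r,\tau_r)$-expansion,
with $r<R$. The functions $\phi_j(G,\cdot)$, over all $j$ and $G$, span a space
$\cE$ of dimension at most $D$. Apply Lemma~\ref{lem:linear} to $\nu$, $\cE$ and
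the next $h$ levels. With $\xi_i(z)=\sum_jz^j\phi_j(G,Y_i)$, define
\[
F(z,y)=\E\Big[\prod_{i=1}^P\big(1+\xi_i(z)\big)\,\Big|\,Y'=y\Big]
=1+\sum_{j\ge1}z^jF_j(G,y).
\]
Each $F_j$ has degree at most $j$ in $G$. Let $G\in\cC_r$. Then
$(1+\sum_j\phi_j)\nu$ is a probability law, so the message law at level $(r+1)h$ is
within $P\tau$ of $F(1,\cdot)\nu'$.

On the circle $|z|=1/(2\delta)$ we have $|\xi_i|\le1/P$. Thus $|F|\le e$ there, and
Cauchy's estimate gives $|F_j|\le e(2\delta)^j$. Moreover, the bound
$|\log(1+\xi)-\xi|\le|\xi|^2$ implies
\[
\Big|\prod_i(1+\xi_i)-1-\sum_i\xi_i\Big|\le\Big|\sum_i\xi_i\Big|^2+\frac6P.
\]
By \eqref{eq:sq} and Minkowski's inequality, the right side has conditional mean at
most $(\Gamma+6)/P$ on $\cY'$. A second use of Cauchy's estimate gives
$|F_j-T\phi_j|\le(\Gamma+6)(2\delta)^j/P$ on $\cY'$, for $j\le k$. Define
\[
\psi_j(G,y)=F_j(G,y)-\sum_{l<s}c_l\big(\phi_j(G,\cdot)\big)\chi_l(y),
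\]
which has degree at most $j$ in $G$. Together with \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:psi}
|\psi_j(G,y)|\le(6\Gamma\delta)^j/P\qquad(G\in\cC_r,\ y\in\cY',\ j\le k).
\end{equation}

The procedure now queries $p_l(G)=\sum_jc_l(\phi_j(G,\cdot))$ for $l<s$. These
polynomials have degree at most $k$, and on $\cC_r$ they are bounded by
$2\sqrt D\delta/P\le1$. Let $a_l$ be the answers, and put $f=1+\sum_la_l\chi_l$.
For $G\in\cC_{r+1}$ and every $y$,
\begin{equation}\label{eq:recenter}
\Big|F(1,y)-f(y)-\sum_{j\le k}\psi_j(G,y)\Big|
\le sP\zeta+2e(2\delta)^{k+1}=O(\theta^{R+4}).
\end{equation}
The set $\cC_{r+1}$ is nonempty, and $F(1,y)=1+O(\delta)$. Hence \eqref{eq:psi} and
\eqref{eq:recenter} show that $f\ge1/2$ on $\cY'$. Let $\nu''$ be the law
proportional to $f\mathbf 1_{\cY'}\nu'$. Since $\E_{\nu'}f=1$, its normalizing
constant differs from one by at most $2D\zeta(1+2sP)=O(\theta^{R+4})$. The mass of
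$F(1,\cdot)\nu'$ outside $\cY'$ is at most $2eD\zeta$. It follows that the message
law at level $(r+1)h$ is within $P\tau+O(\theta^{R+4})$ of
\[
\Big(1+\sum_{j\le k}\psi_j(G,\cdot)/f\Big)\nu''.
\]
Centering gives a $(24\Gamma\delta,\,2P\tau+O(\theta^{R+4}))$-expansion, which
completes the induction.

\emph{The top of the tree.} There are $P'=2^{L-Rh}\le2^{R+2}P^2$ nodes at level
$Rh$. The procedure returns the law of the root when these nodes send independent
messages from the final reference law $\nu$. The relative entropy of
$(1+\sum_j\phi_j)\nu$ with respect to $\nu$ is at most $(2\delta_R/P)^2$. By
Pinsker's inequality and \eqref{eq:delta}, the error is at most
\[
P'\tau_R+\sqrt{2P'}\cdot2\delta_R/P=O(\theta^2)+O(\theta^{3\eta/4})
\le\theta^{\eta/2}.\qedhere
\]
\end{proof}

\subsection{Iterated products}

Let $A_1,\dots,A_q$ be independent Haar matrices in $SO(b)$, with $b\ge3$, and put
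$u_j=A_j\cdots A_1e_1$. A \emph{$k$-local protocol} has one player for each
$I\subseteq[q]$ with $|I|\le k$, and this player sees $(A_j)_{j\in I}$. In each
round, all players simultaneously broadcast $S$ bits, determined by what they see
and by the earlier rounds. The output is a positive semidefinite matrix $M$ with
$\Tr M\le1$, determined by the transcript.

We use Talagrand's transport inequality. In the Frobenius metric, $SO(b)^t$ has
Ricci curvature $(b-2)/4$~\cite{meckes}. Hence every law $\mu$ on it satisfies
$W_2^2(\mu,\mathrm{Haar})\le8\KL(\mu\|\mathrm{Haar})/(b-2)$~\cite{otto}. For a
$1$-Lipschitz function $\Xi$, this gives
\begin{equation}\label{eq:T2}
\|\Xi\|_{L^2(\mu)}\le\|\Xi\|_{L^2(\mathrm{Haar})}
+\sqrt{8\KL(\mu\|\mathrm{Haar})/(b-2)}.
\end{equation}

\begin{lem}\label{lem:chain}
Let $q=Rg+1$ with $g\ge k$, and let $t$ be a positive integer with $t^{Rg}\le b$.
Every $k$-local protocol with $R$ rounds satisfies
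\[
\big(\E\,u_q^\top Mu_q\big)^{1/2}\le q\Big(\sqrt{t^{Rg}/b}+\gamma\Big),
\qquad\text{where}\quad\gamma^2=\frac{8R\,2^qS\,t^{k-g}}{b-2}.
\]
\end{lem}

\begin{proof}
We build many correlated runs of the protocol whose transcripts have a short joint
description. At stage $j\in\{0,\dots,q-1\}$ we have a random array, with $t$
versions of each of $A_1,\dots,A_j$ and one version of each later matrix, and a
discrete random variable $W$. Each $\omega\in[t]^j$ selects versions and so defines
a \emph{run}. Let $\cD_j$ be the relative entropy of the array given $W$, with
respect to product Haar measure, averaged over $W$. With $r=\lfloor j/g\rfloor$, we
maintain three properties.
\begin{enumerate}
\item[(a)] The input of each run has the product Haar law.
\item[(b)] The first $r$ rounds of run $\omega$ are almost surely a function of
$(W,\omega_1,\dots,\omega_{rg})$.
\item[(c)] $\cD_j\le r\,2^qS\,t^{j-g+k}$.
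\end{enumerate}

At stage $0$, let $W$ be constant. To pass from stage $j-1$ to stage $j$, let $V$
be the array without $A_j$. Replace $A_j$ by $t$ conditionally independent draws
$A_j^1,\dots,A_j^t$ from its law given $(V,W)$. Each triple $(V,W,A_j^i)$ has the
law of $(V,W,A_j)$. This preserves (a), and it preserves (b) for the rounds already
recorded. By the chain rule, the relative entropy is multiplied by at most $t$.

If $j=rg$, we also append to $W$ the round-$r$ messages of all runs. By (b), given
the array and $W$, the message of player $I$ depends on $\omega$ only through
$\omega_1,\dots,\omega_{j-g}$ and at most $k$ other coordinates. So it is enough to
append $2^qt^{j-g+k}$ messages. Conditioning on them increases the averaged
relative entropy by at most their total length. This establishes (b) and (c).

Let $U_j\in\R^{b\times t^j}$ have as its columns the vectors $u_j$ of all runs at
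stage $j$. Later stages do not change it. Put
\[
\varepsilon_j^2=t^{-j}\,\E\dist^2(U_j,\cO_{b\times t^j}),\qquad\varepsilon_0=0,
\]
where distances are in Frobenius norm. Let $O\in\cO_{b\times t^{j-1}}$ be nearest
to $U_{j-1}$; it is a function of $V$. Then
\[
\dist(U_j,\cO_{b\times t^j})\le\sqrt t\,\|U_{j-1}-O\|_F+\Xi,\qquad
\Xi=\dist(Z,\cO_{b\times t^j}),\quad Z=[A_j^1O,\dots,A_j^tO].
\]
The function $\Xi$ is $1$-Lipschitz in $(A_j^1,\dots,A_j^t)$. Under Haar measure,
$\E\,\Xi^2\le\E\|Z^\top Z-I\|_F^2\le t^{2j}/b$. The averaged relative entropy of
these $t$ matrices given $(V,W)$ is at most $\cD_j$. Applying \eqref{eq:T2}
conditionally on $(V,W)$, and then Minkowski's inequality and (c), we get
\begin{equation}\label{eq:eps}
\varepsilon_j\le\varepsilon_{j-1}+\sqrt{t^j/b}+\gamma.
\end{equation}

At stage $q-1=Rg$, the output $M_\omega$ of every run is a function of $W$. Let
$o_\omega$ be the columns of an orthonormal matrix nearest to $U_{q-1}$. Since they
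are orthonormal and $M_\omega\preceq I$, the function
\[
\Xi(A_q)=\Big(\sum_\omega\|M_\omega^{1/2}A_qo_\omega\|_2^2\Big)^{1/2}
\]
is $1$-Lipschitz. Its mean square under Haar measure is at most $t^{q-1}/b$. By
(a), $\E\,u_q^\top Mu_q$ equals the average of the same quantity over all runs.
Apply \eqref{eq:T2} conditionally on $W$ and the other matrices. This gives
$(\E\,u_q^\top Mu_q)^{1/2}\le\varepsilon_{q-1}+b^{-1/2}+\gamma$, and
\eqref{eq:eps} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\eta=\epsilon/(2R+4)$, and take $k$ from Theorem~\ref{thm:sim}. Set
\[
g=\lceil3k/\epsilon\rceil,\qquad q=Rg+1,\qquad b=\lfloor(d-1)/q\rfloor,\qquad
\theta=d^2/\kappa.
\]
We have $(R+2)(1-\eta)=R+2-\epsilon/2$. So for large $C$, the hypotheses of
Theorem~\ref{thm:sim} hold with $c=C-2$, and $\theta^{\eta/2}\le1/d$.

\emph{The covariance matrix.} Split $x\in\R^d$ as $(x_0,x_1,\dots,x_q,x_*)$, with
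$x_0\in\R$ and $x_1,\dots,x_q\in\R^b$. Define $H:\R^d\to\R^{d-1}$ by
\[
Hx=\big(x_1-x_0A_1e_1,\ \ (x_j-A_jx_{j-1})_{1<j<q},\ \
d^{-1/2}x_q-A_qx_{q-1},\ \ x_*\big),
\]
and let $G=H^\top H$. Then $0\preceq G\preceq4I$. Because $A_j^\top A_j=I$, the
entries of $G$ are affine functions of the entries of the $A_j$. For any $y$,
forward substitution with $x_0=0$ solves $Hx=y$ with
$\|x\|_2^2\le q^2d\|y\|_2^2$. Hence $G$ has a one-dimensional kernel, and its other
eigenvalues are at least $1/(q^2d)$. The condition number
$\lambda_1/(\lambda_1-\lambda_2)$ of $\Sigma_G$ is therefore at most
$1+q^2d/\theta\le\kappa$, so $\Sigma_G\in\cS(d,\kappa)$. Its leading eigenvector
spans the kernel of $H$:
\[
v_1=(q+d)^{-1/2}\big(1,u_1,\dots,u_{q-1},\sqrt d\,u_q,0\big).
\]
Writing $\hat v_{(q)}$ for block $q$ of $\hat v$, we obtain
\begin{equation}\label{eq:block}
\langle\hat v,v_1\rangle^2\le2\langle\hat v_{(q)},u_q\rangle^2+2q/d.
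\end{equation}

\emph{The protocol.} Fix the seed. We implement the procedure of
Theorem~\ref{thm:sim} as a $k$-local protocol. A query $p$ has degree at most $k$
in the entries of the $A_j$, so $p=\sum_{|I|\le k}p_I$, where player $I$ can
evaluate $p_I$. Put $\zeta'=2^{-q}\zeta$. Player $I$ broadcasts
$\lfloor p_I/\zeta'\rfloor$ modulo $\lceil5/\zeta'\rceil$. Since $|p|\le1$ at the
true $G$, the sum of the unreduced integers lies in $[-2/\zeta',2/\zeta']$, and the
residues determine it. Multiplying this sum by $\zeta'$ gives a valid answer. Thus
$R$ rounds with $S=Bd^{o(1)}$ suffice.

The protocol outputs $M=\E[\hat v_{(q)}\hat v_{(q)}^\top]$, computed under the law
that the procedure returns. For every $A_1,\dots,A_q$, the true value of
$\E\langle\hat v_{(q)},u_q\rangle^2$ is at most $u_q^\top Mu_q+1/d$.

\emph{Conclusion.} Apply Lemma~\ref{lem:chain} with
$t=\lfloor d^{(1/R-\epsilon/3)/g}\rfloor$. Then $t^{Rg}/b=O(d^{-\epsilon/3})$,
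$t^k\le d^{\epsilon/3}$, and $t^g=\Theta(d^{1/R-\epsilon/3})$. Since
$S/b\le d^{1/R-\epsilon+o(1)}$, we get $\gamma^2\le d^{-\epsilon/3+o(1)}$. By
\eqref{eq:block}, the overlap averaged over $A_1,\dots,A_q$ is at most
$d^{-\epsilon/3+o(1)}\le d^{-\epsilon/4}$. This bound is uniform in the seed, so it
also holds after averaging over the seed. Some choice of $A_1,\dots,A_q$ then gives
the required $\Sigma$. \qed

\medskip
The theorem has three limits. Its hard instances have an inverse-polynomial
eigengap, and it says nothing about constant $\kappa$. It does not cover rules that
depend on the position of a node within its level. Finally, the exponent $p/(p-1)$
is optimal for $p=2$, but we do not know whether it can be raised to $2$ for every
fixed $p$.

\begin{thebibliography}{99}\small
\bibitem{fan} J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, ``Distributed estimation of
principal eigenspaces,'' \emph{Ann. Statist.}, vol.~47, 2019.
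\bibitem{odpca} D.~A. Tarzanagh, M.~K.~S. Faradonbeh, and G.~Michailidis, ``Online
distributed estimation of principal eigenspaces,'' arXiv:1905.07389, 2019.
\bibitem{iwen} M.~A. Iwen and B.~W. Ong, ``A distributed and incremental SVD
algorithm for agglomerative data analysis on large networks,'' \emph{SIAM J. Matrix
Anal. Appl.}, vol.~37, 2016.
\bibitem{fd} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff,
``Frequent Directions: Simple and deterministic matrix sketching,'' \emph{SIAM J.
Comput.}, vol.~45, 2016.
\bibitem{agarwal} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and
K.~Yi, ``Mergeable summaries,'' \emph{ACM Trans. Database Syst.}, vol.~38, 2013.
\bibitem{jain} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford,
``Streaming PCA: Matching matrix Bernstein and near-optimal finite sample
guarantees for Oja's algorithm,'' in \emph{COLT}, 2016.
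\bibitem{price} E.~Price and Z.~Xun, ``Spectral guarantees for adversarial
streaming PCA,'' arXiv:2408.10332, 2024.
\bibitem{mud} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein, and
Z.~Svitkina, ``On the complexity of processing massive, unordered, distributed
data,'' arXiv:cs/0611108, 2006.
\bibitem{barnes} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for
learning distributions under communication constraints via Fisher information,''
arXiv:1902.02890, 2019.
\bibitem{tay} W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``Data fusion trees for
detection: Does architecture matter?'' \emph{IEEE Trans. Inform. Theory}, vol.~54,
2008.
\bibitem{kacham} P.~Kacham and D.~P. Woodruff, ``Lower bounds on adaptive sensing
for matrix recovery,'' arXiv:2311.17281, 2023.
\bibitem{lnw} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff, ``Turnstile streaming
algorithms might as well be linear sketches,'' in \emph{STOC}, 2014.
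\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.
\bibitem{pisier} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space
Geometry}. Cambridge Univ. Press, 1989.
\bibitem{bgkl} L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam, ``Communication
complexity of simultaneous messages,'' \emph{SIAM J. Comput.}, vol.~33, 2003.
\bibitem{viola} E.~Viola and A.~Wigderson, ``One-way multiparty communication lower
bound for pointer jumping with applications,'' \emph{Combinatorica}, vol.~29, 2009.
\bibitem{kitaev} A.~Kitaev, A.~Shen, and M.~Vyalyi, \emph{Classical and Quantum
Computation}. Amer. Math. Soc., 2002.
\bibitem{meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact
Groups}. Cambridge Univ. Press, 2019.
\bibitem{otto} F.~Otto and C.~Villani, ``Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct.
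Anal.}, vol.~173, 2000.
\end{thebibliography}

\end{document}
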